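\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\ep}{{\mathbb E}}
\newcommand{\pr}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\vc}[1]{{\mathbf #1}}
\newcommand{\im}{{\rm Im}\,}
\begin{document}

\title{The von Neumann entropy from a few eigenvectors:
sharp error bounds for ideal quantum Gibbs ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Johnson and Suhov showed that the Lempel--Ziv parsing of one eigenvector of
a canonical ideal Bose or Fermi ensemble reveals the von Neumann entropy
rate, if the one-particle energies follow a fixed continuous function. We
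determine what any method can achieve uniformly over all spectra, for $\ell$
modes at a fixed limiting density. For bosons, the least worst-case mean
error in the entropy per mode is asymptotic to $\pi^2B/\log^2\ell$, where $B$
is a constant of Bernstein type. For fermions, one eigenvector does not
reduce the worst-case error at all. We also find the asymptotic error, with
its constant, for $m=\ell^{o(1)}$ independent eigenvectors (with
$m\to\infty$ for fermions). For bosons whose grand canonical mean
occupancies are all at least $\lambda$, where $\lambda$ is positive and below
the density, the error from one eigenvector is $\ell^{-\alpha+o(1)}$ with
$\cos\pi\alpha=1/(1+2\lambda)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the limits of a result of Johnson and Suhov
\cite{js1,js2}. They consider an ideal quantum gas with one-particle energies
$\omega(j/\ell)$, $0\le j<\ell$, where $\omega$ is continuous, and draw one
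eigenvector of the density matrix with probability equal to its eigenvalue.
The number of words in the Lempel--Ziv parsing of its occupancy numbers then
identifies the entropy rate. The grand canonical ensemble is treated in
\cite{js1} and the canonical ensemble in \cite{js2}, where it is pointed out
that the assumed form of the spectrum is restrictive.

We ask whether that assumption can be removed, and what accuracy is then
possible. Compression is no longer the right tool. For instance, if the
energies are drawn independently from two values, the grand canonical
occupancy numbers are IID with a mixed law, whose entropy strictly exceeds
the entropy rate of the gas. We therefore allow all estimators.

We keep the convention of \cite{js2} that upper signs refer to bosons and
lower signs to fermions. Logarithms are natural. A mode of energy $\kappa_j$,
measured from the chemical potential, has weight $q_j=e^{-\beta\kappa_j}$ and
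mean occupancy $u_j=q_j/(1\mp q_j)$. We call
$\vc u=(u_0,\ldots,u_{\ell-1})$ a \emph{profile}. Under the grand canonical
law $\PP_{\vc u}$, the occupancy numbers $K_j$ are independent, geometric or
$0,1$-valued, with mean $u_j$ and entropy $g^\pm(u_j)$, where
$$ g^\pm(u)=-u\log u\pm(1\pm u)\log(1\pm u). $$
With $S=\sum_jK_j$, the canonical law and its von Neumann entropy per mode are
$$ \PP_{\vc u,n}=\PP_{\vc u}(\,\cdot\mid S=n),\qquad
h=\frac1\ell H(\PP_{\vc u,n}). $$
Since $\PP_{\vc u,n}(\vc k)$ is proportional to $\prod_jq_j^{k_j}$, it is
unchanged if all weights are multiplied by one number. Hence each canonical
ensemble comes from a unique \emph{matched} profile, that is, one with
$\sum_ju_j=n$.

Suppose that we see $m$ eigenvectors, or equivalently independent strings
$\vc Y^1,\ldots,\vc Y^m$ of law $\PP_{\vc u,n}$. Define
\begin{equation}\label{eq:risk}
R^\pm(\ell,m)=\inf_{\widehat h}\,\sup_{\vc u}\;
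\ep\left|\widehat h(\vc Y^1,\ldots,\vc Y^m)-h\right|.
\end{equation}
The sample space is finite, so the expectation is continuous in $\vc u$. Thus
the supremum is unchanged if we admit the values $u_j=0$ (and $u_j=1$ for
fermions), as long as $\PP_{\vc u}(S=n)>0$. We do so freely.

\begin{assumption}\label{ass:main}
The particle number $n=n_\ell$ satisfies $n/\ell\to r$, where
$r\in(0,\infty)$ for bosons and $r\in(0,1)$ for fermions. The number of
eigenvectors $m=m_\ell\ge1$ satisfies $\log m=o(\log\ell)$.
\end{assumption}
This assumption is in force throughout. It requires no rate of convergence of
$n/\ell$, and it allows Bose--Einstein condensation.

Write $\|\cdot\|$ for the supremum norm on $\R$, and $A_\sigma(f)$ for the
infimum of $\|f-F\|$ over entire functions $F$ of exponential type at most
$\sigma$. Put
\begin{equation}\label{eq:B}
\Psi(x)=-\tfrac12x^2\log|x|,\qquad B=A_1(\Psi)\in(0,\infty).
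\end{equation}
This is the Bernstein constant for polynomial approximation of $-t\log t$ on
$[0,1]$. Its numerical value, which we do not use, is about $0.227$ (see
\cite{jvhw}).

For a single eigenvector, the two statistics behave quite differently.
\begin{theorem}\label{thm:one}
As $\ell\to\infty$,
$$ R^+(\ell,1)\sim\frac{\pi^2B}{\log^2\ell},\qquad\mbox{whereas}\qquad
R^-(\ell,1)=\frac1{2\ell}\log\binom{\ell}{n}. $$
The bosonic value is attained asymptotically by an estimator of the form
$\ell^{-1}\sum_ja_\ell(Y^1_j)$. The fermionic value is attained by a constant.
\end{theorem}

The occupancy numbers of an eigenvector are the eigenvalues of its
one-particle density matrix. So the bosonic estimator can be computed from
the vector alone, with no knowledge of the Hamiltonian, the temperature or
the order of the modes.

To state the result for several eigenvectors, let
$\Phi^+(\theta)=-\log\cos\theta$ for $|\theta|<\pi/2$ and
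$\Phi^-(\theta)=\log\cosh\theta$ for $\theta\in\R$, and define
\begin{equation}\label{eq:N}
N^\pm=\inf_{\theta>0}\frac{\frac12\log\ell+m\,\Phi^\pm(\theta)}{\theta}.
\end{equation}

\begin{theorem}\label{thm:main}
For fermions, suppose in addition that $m\to\infty$. Then
$$ R^\pm(\ell,m)\sim\frac{B}{(N^\pm)^2}. $$
\end{theorem}

It follows directly from (\ref{eq:N}) that
$$\begin{array}{ll}
N^+\sim\pi^{-1}\log\ell & \mbox{if } m=o(\log\ell),\\[2pt]
N^-=m & \mbox{if } m\le\log_4\ell,\\[2pt]
N^\pm\sim\sqrt{m\log\ell} & \mbox{if } m/\log\ell\to\infty.
\end{array}$$
Thus one bosonic eigenvector is worth about $\pi^{-1}\log\ell$ fermionic
ones. Further bosonic eigenvectors bring no first-order gain until their
number is of order $\log\ell$.

If the energies are bounded, the bosonic error decays as a power of $\ell$.
Let $R_\lambda(\ell)$ be defined like $R^+(\ell,1)$, with the supremum
restricted to matched profiles having $u_j\ge\lambda$ for all $j$.

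\begin{theorem}\label{thm:band}
If $0<\lambda<r$, then $R_\lambda(\ell)=\ell^{-\alpha(\lambda)+o(1)}$, where
$$ \alpha(\lambda)=\frac1\pi\arccos\frac1{1+2\lambda}. $$
\end{theorem}
In terms of energies, the restriction reads $\kappa_j\le\kappa_*$ with
$\lambda=1/(e^{\beta\kappa_*}-1)$, and then
$\alpha=(2/\pi)\arctan e^{-\beta\kappa_*/2}$.

Our lower bounds concern the worst spectrum at each $\ell$, so they are
compatible with the convergence shown in \cite{js2} for each fixed $\omega$.
However, every finite spectrum can be written as $\omega(j/\ell)$ with
$\omega$ continuous, so they limit any version of that result which is
uniform in $\omega$. They also apply to every joint quantum measurement on
$m$ copies of the state, because the density matrices involved commute.

The use of best approximation to build estimators, and of its dual to build
lower bounds, comes from Lepski, Nemirovski and Spokoiny \cite{lns}. Cai and
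Low \cite{cailow} obtained an exact Bernstein constant in this way for the
$l_1$ norm of a bounded Gaussian mean. Jiao et al.\ \cite{jvhw} and Wu and
Yang \cite{wuyang} found the order of the error for Shannon entropy.
Polyanskiy and Wu \cite{pw} express the error for additive functionals of
independent observations, up to constant factors, through an extremal problem,
which they evaluate by complex analysis in several other models. For binomial
observations, the scales $m$ and $\sqrt{m\log\ell}$ were found, up to constant
factors, by Tian, Kong and Valiant \cite{tkv} and Vinayak et al.\ \cite{vkvk},
who estimate the distribution of the parameters. Logarithmic rates for mixing
densities of geometric and related laws appear in Zhang \cite{zhang}. To our
knowledge, the exact scale (\ref{eq:N}), the sharp constants and the exponent
$\alpha(\lambda)$ are new even for independent modes.

The argument runs as follows. In a suitable coordinate $x$ on the set of
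means, the data determine the frequencies below $N^\pm$ of the distribution
of the modes, and essentially none above. The part of $g^\pm$ which is lost
is governed by its singularity $\Psi$. Write $T_j=\sum_{i=1}^mY_j^i$. The two
halves of the argument are:

\begin{lemma}\label{lem:upper}
In the setting of Theorem \ref{thm:main}, for each $\epsilon\in(0,1)$ there
are functions $a=a_\ell$ such that, for every ensemble,
$$ \Big|\frac1\ell\sum_ja(T_j)-h\Big|\le
\frac{B+o(1)}{(1-\epsilon)^2(N^\pm)^2} $$
both in mean and with probability at least $1-\ell^{-2}$. In the setting of
Theorem \ref{thm:band}, the same holds with right-hand side
$C\ell^{-\alpha(\lambda)}\sqrt{\log\ell}$.
\end{lemma}

\begin{lemma}\label{lem:lower}
We have $R^-(\ell,1)=(2\ell)^{-1}\log\binom\ell n$, attained by a constant.
In the settings of Theorems \ref{thm:main} and \ref{thm:band} respectively,
$$ R^\pm(\ell,m)\ge\frac{B-o(1)}{(N^\pm)^2},\qquad
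R_\lambda(\ell)\ge\ell^{-\alpha(\lambda)-o(1)}. $$
\end{lemma}

The three theorems follow on letting $\epsilon$ tend to zero slowly. By the
Borel--Cantelli lemma, the upper bounds also hold almost surely along any
sequence of ensembles in the class concerned. Lemma \ref{lem:upper} is proved
in Sections \ref{sec:cond} and \ref{sec:entire}, and Lemma \ref{lem:lower} in
Sections \ref{sec:pairs} and \ref{sec:lower}.

We usually drop the superscripts $\pm$, and take $\ell$ large. Positive
constants $c,C$ and error terms may depend on fixed parameters such as $r$,
$\lambda$ and $\epsilon$, but not on the ensemble. Taking $\theta=1$ in
(\ref{eq:N}) gives $N\le\ell^{o(1)}$. Also $N^+\ge\pi^{-1}\log\ell$, while
$\Phi^-(\theta)\ge\theta-\log2$ gives $N^-\ge\min(m,\log_4\ell)$. In
particular $N\to\infty$ in Theorem \ref{thm:main}.

\section{The effect of fixing the particle number}\label{sec:cond}

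We need to compare the two ensembles uniformly in the spectrum. As in
\cite{js2}, we use Hoggar's theorem \cite{hoggar} that sums of independent
log-concave integer variables are log-concave. The following observation,
familiar for log-concave densities, takes the place of a local limit theorem.

\begin{lemma}\label{lem:mean}
If $V$ is a finite sum of independent geometric or $0,1$-valued variables,
and $k=\ep V$ is an integer, then $\pr(V=k)\ge1/(e(k+1))$.
\end{lemma}
\begin{proof}
The piecewise linear interpolation of $\log\pr(V=\cdot)$ is concave, so
Jensen's inequality gives $\log\pr(V=k)\ge-H(V)$. The geometric law maximises
entropy for a given mean, so $H(V)\le g^+(k)\le1+\log(k+1)$.
\end{proof}

\begin{lemma}\label{lem:entropy}
For any profile with $D:=-\log\PP_{\vc u}(S=n)\le\ell$,
$$ \Big|h-\frac1\ell\sum_jg(u_j)\Big|\le C\sqrt{D/\ell}. $$
For a matched profile, $D=O(\log\ell)$.
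\end{lemma}
\begin{proof}
Let $f_j$ be the mass function of $K_j$, and put
$\xi_j=-\log f_j(K_j)-g(u_j)$. These variables are independent and centred,
and $\ep e^{|\xi_j|/2}\le4$. For fermions this holds because
$\sum_k\sqrt{f_j(k)}\le\sqrt2$ and $g\le\log2$. For bosons with $u_j>0$ we have
$\xi_j=(K_j-u_j)\log(1/q_j)$, where $u_j\log(1/q_j)\le1$ and
$\ep q_j^{-K_j/2}=1+\sqrt{q_j}\le2$.

Hence $Z=\sum_j\xi_j$ satisfies $\ep e^{tZ}\le e^{C\ell t^2}$ for
$|t|\le1/4$. By Jensen's inequality,
$$ t\,\ep(Z\mid S=n)\le\log\ep(e^{tZ}\mid S=n)\le D+C\ell t^2. $$
Taking $t=\pm\frac14\sqrt{D/\ell}$ gives $|\ep(Z\mid S=n)|\le C\sqrt{\ell D}$
(the case $D=0$ is trivial). The first claim follows from
$\ell h=\sum_jg(u_j)+\ep(Z\mid S=n)-D$, and the second from Lemma
\ref{lem:mean}.
\end{proof}

Let $p_u$ be the law of the sum of $m$ independent occupancy numbers of mean
$u$. With $q=u/(1\pm u)$,
\begin{equation}\label{eq:pu}
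p_u(k)=b_k\,q^k(1\mp q)^{\pm m},\qquad
b_k^+=\binom{m+k-1}{k},\quad b_k^-=\binom mk.
\end{equation}
Given that their sum is $k$, the $m$ numbers are uniform on the $b_k$
possibilities, whatever the value of $u$. We write $\EE$ for the event that
each of $m$ grand canonical strings has $n$ particles. Conditioning on $\EE$
produces $m$ independent canonical strings.

\begin{proposition}\label{prop:transfer}
Let $\vc u$ be matched. Suppose that $|a(k)|\le M$ for all $k$, and that
$|\sum_ka(k)p_{u_j}(k)-g(u_j)|\le\eta$ for all $j$. Then in the canonical
ensemble
$$ \Big|\frac1\ell\sum_ja(T_j)-h\Big|\le
\eta+C(M+1)\sqrt{\frac{m\log\ell}{\ell}} $$
both in mean and with probability at least $1-\ell^{-2}$.
\end{proposition}
\begin{proof}
Let $Z$ be $\ell^{-1}\sum_ja(T_j)$ minus its grand canonical mean. By
Hoeffding's inequality and Lemma \ref{lem:mean},
$$ \pr(|Z|>t\mid\EE)\le2\,(e(n+1))^m\exp\left(-\ell t^2/(2M^2)\right). $$
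This is at most $\ell^{-2}$ for $t=CM\sqrt{m\log\ell/\ell}$. Since
$|Z|\le2M$ always, both claims follow from Lemma \ref{lem:entropy}.
\end{proof}

\section{Entire functions and the upper bounds}\label{sec:entire}

We use three classical facts; see Chapters IV and V of Achieser
\cite{achieser}.

\begin{theorem}\label{thm:classical}
\begin{enumerate}
\item[(a)] If $F$ is entire of type at most $\sigma$ and bounded on $\R$, then
$|F(x+i\theta)|\le e^{\sigma|\theta|}\|F\|$.
\item[(b)] If $f\in C^3(\R)$, then $A_\sigma(f)\le C\|f'''\|\sigma^{-3}$.
\item[(c)] If $f$ is real on $\R$, and analytic with $|f|\le M$ in the strip
$|\im z|<\theta$, then $A_\sigma(f)\le(8/\pi)Me^{-\sigma\theta}$.
\end{enumerate}
\end{theorem}

In (b), $f$ need not be bounded. The approximant can be taken to be the
convolution of $f$ with a kernel whose Fourier transform is smooth, equal to
$1$ near $0$ and supported in $[-\sigma,\sigma]$, so it inherits any period
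of $f$. By symmetrising, we always take approximants of real even functions
to be real and even.

Call $f$ \emph{regular} if $f-\Psi$ is $C^3$ with bounded third derivative.
Let $\Psi_0$ be $\Psi$ times a smooth even cut-off, supported in $(-1,1)$ and
equal to $1$ near $0$. Since $\Psi'''(x)=-1/x$, the bounded function $\Psi_0$
is regular, and so $B<\infty$. If $B$ were zero, then by (a) a sequence of
approximants would converge on every strip, making $\Psi$ entire. This
justifies (\ref{eq:B}). Further,
\begin{equation}\label{eq:scale}
\Psi(x/\sigma)=\sigma^{-2}\left(\Psi(x)+\tfrac12x^2\log\sigma\right),
\end{equation}
so $A_\sigma(\Psi)=B\sigma^{-2}$, and (b) gives
\begin{equation}\label{eq:regular}
A_\sigma(f)=B\sigma^{-2}+O(\sigma^{-3})\quad\mbox{for every regular $f$.}
\end{equation}

The coordinate mentioned in the introduction is given by
\begin{equation}\label{eq:coord}
u^+(x)=\sinh^2(x/2),\qquad u^-(x)=\sin^2(x/2),
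\end{equation}
so that $q=\tanh^2(x/2)$ or $q=\tan^2(x/2)$. Near the origin,
\begin{equation}\label{eq:local}
-u(x)\log u(x)=v_1(x)\Psi(x)+v_2(x),
\end{equation}
where $v_1=4u/x^2$ and $v_2=-u\log(v_1/4)$ are even and analytic, with
$v_1(0)=1$ and $v_2(0)=0$. In particular, (\ref{eq:local}) differs from $\Psi$
by a $C^3$ function there.

The coordinate is useful because of the following identity. For
$z=x+i\theta$, we have $|\cosh(z/2)|^2-|\sinh(z/2)|^2=\cos\theta$ and
$|\cos(z/2)|^2+|\sin(z/2)|^2=\cosh\theta$. Hence, continuing (\ref{eq:pu})
analytically (to $|\theta|<\pi/2$ for bosons),
\begin{equation}\label{eq:key}
\sum_k|p_{u(z)}(k)|=\left(\frac{|1\mp q|}{1\mp|q|}\right)^{\pm m}
=e^{m\Phi(\theta)},
\end{equation}
which does not depend on $x$.

We now bound the size of an unbiased estimator for a function of given type.
For fermions, this sharpens the exponent in the coefficient bound of
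\cite[Proposition 4.2]{vkvk}, which is also proved with a generating function.

\begin{proposition}\label{prop:coeff}
Let $F$ be real, even and bounded on $\R$, and entire of type at most
$\sigma$, where $\sigma\ge1$. Suppose that
$e^{\sigma\theta-m\Phi(\theta)}\le M$ for all $\theta\ge0$ in the domain of
$\Phi$. For fermions, suppose also that $F$ has period $2\pi$. Then there is
a real function $a$ with $|a(k)|\le Cm\sigma M\|F\|$ such that, for real $x$,
$$ \sum_ka(k)p_{u(x)}(k)=\left\{\begin{array}{ll}
F(x)/(1+u(x)) & \mbox{for bosons,}\\
F(x) & \mbox{for fermions.}\end{array}\right. $$
\end{proposition}
\begin{proof}
For fermions, letting $\theta\to\infty$ shows that $\sigma\le m$. So $F$ is a
cosine polynomial of degree at most $m$, and hence a polynomial in $u$ of
degree at most $m$. The $p_u(k)$ form a basis for such polynomials. This
defines $a$, and
$$ \sum_ka(k)b_kq^k=(1+q)^mF. $$
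On the circle $|q|=\rho$, the right-hand side has modulus at most
$(1+\rho)^mM\|F\|$, by (\ref{eq:key}) and Theorem \ref{thm:classical}(a).
Cauchy's inequality gives $|a(k)|\,p_u(k)\le M\|F\|$ for every $u\in(0,1)$,
and so for $u\in[0,1]$. Take $u=k/m$ and apply Lemma \ref{lem:mean}.

For bosons, $\tanh(z/2)$ is an odd conformal map of the strip
$|\im z|<\pi/2$ onto the unit disc. Since $F$ is even, it is an analytic
function of $q$ in that disc. Define $a$ by
$$ \sum_ka(k)b_kq^k=(1-q)^{1-m}F, $$
which gives the required identity because $1-q=1/(1+u)$. On $|q|=\rho$ we have
$|1-q|=(1-\rho)/\cos\theta$, so the right-hand side has modulus at most
$$ (1-\rho)^{1-m}\,\|F\|\sup_{0\le\theta<\pi/2}e^{\sigma\theta}\cos^{m-1}\theta. $$
For $\theta\le\pi/2-1/\sigma$ we have $\cos\theta\ge1/(2\sigma)$, so the
function in the supremum is at most $2\sigma M$. Beyond that point it grows
by a factor of at most $e$. Cauchy's inequality now gives, for all $u\ge0$,
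$$ |a(k)|\,p_u(k)\le\frac{2e\sigma M\|F\|}{1+u}. $$
Take $u=k/m$, apply Lemma \ref{lem:mean}, and note that $(k+1)/(1+k/m)\le m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Put $\sigma=(1-\epsilon)N$. By (\ref{eq:N}), Proposition \ref{prop:coeff}
applies with $M=\ell^{(1-\epsilon)/2}$. If $\|F\|=O(1)$, it produces a function
$a$ for which the second term in Proposition \ref{prop:transfer} is at most
$\ell^{-\epsilon/2+o(1)}=o(N^{-2})$. It remains to achieve
$\eta=(B+o(1))\sigma^{-2}$.

\emph{Fermions.} The function $w(x)=(\sin x/x)^2$ has type $2$ and satisfies
$\sum_{j\in\mathbb Z}w(x-j\pi)=1$. Hence
$$ \Pi f(x)=\sum_{j\in\mathbb Z}w(x-j\pi)f(x-j\pi) $$
satisfies $\|\Pi f\|\le\|f\|$. By (\ref{eq:regular}), there is $F_0$ of type
at most $\sigma-2$ with $\|\Psi_0-F_0\|\le B\sigma^{-2}+O(\sigma^{-3})$. Then
$\Pi F_0$ is periodic, has type at most $\sigma$, and is at least as close to
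$\Pi\Psi_0$.

Since $g(u)=g(1-u)$, the function $g(u(x))$ has period $\pi$. It is smooth
away from $\pi\mathbb Z$, so by (\ref{eq:local}) the difference
$g\circ u-\Pi\Psi_0$ is periodic and $C^3$. Approximate this difference using
Theorem \ref{thm:classical}(b), and add $\Pi F_0$. We obtain a periodic $F$
with $\|g\circ u-F\|\le B\sigma^{-2}+O(\sigma^{-3})$, as required.

\emph{Bosons.} Write
\begin{equation}\label{eq:split}
g(u)=1+\log(1+u)+\frac{G(u)}{1+u},\qquad
G(u)=(1+u)\big(u\log(1+1/u)-1\big).
\end{equation}
Differentiating $\sum_kb_kq^k=(1-q)^{-m}$ with respect to $m$ shows that
$\sum_{0\le i<k}(m+i)^{-1}$ has mean $\log(1+u)$ under $p_u$. Let $d(k)$ be
this sum restricted to $i<\ell^3$. Then $d=O(\log\ell)$, and for $u\le n$ the
restriction changes the mean by at most $mu/\ell^3\le1/\ell$. Every entry of a
matched profile is at most $n$.

The function $G$ is bounded and analytic off $[-1,0]$, including at infinity.
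Together with (\ref{eq:local}), this shows that $G\circ u$ is bounded and
regular. Choose $F$ by (\ref{eq:regular}), and let $a_0$ be the function given
by Proposition \ref{prop:coeff}. Then $a=1+d+a_0$ achieves
$\eta\le B\sigma^{-2}+O(\sigma^{-3})+1/\ell$.

\emph{Bounded energies.} Here $m=1$, and we replace (\ref{eq:coord}) by
\begin{equation}\label{eq:coord2}
1+2u_\lambda(z)=(1+2\lambda)\cosh z,
\end{equation}
which maps $\R$ onto $[\lambda,\infty)$. The function $\cosh$ maps the strip
$|\im z|<\pi/2$ onto the right half-plane, identifying only $z$ and $-z$. So
even analytic functions on the strip are again analytic functions of
$q=u_\lambda/(1+u_\lambda)$ in the unit disc. Within the strip,
\begin{equation}\label{eq:slit}
u_\lambda(z)\in(-\infty,0]\quad\mbox{if and only if}\quad
z=i\theta\mbox{ with }|\theta|\ge\pi\alpha,
\end{equation}
where $\alpha=\alpha(\lambda)<1/2$. By Theorem \ref{thm:classical}(c), for
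$j=1,2,\ldots$ there is $F_j$ of type at most $j$ with
$\|G\circ u_\lambda-F_j\|\le Ce^{-\pi\alpha j}$.

Let $J=\lceil\pi^{-1}\log\ell\rceil$. Applying Theorem
\ref{thm:classical}(a) to $F_1$ and to the differences $F_j-F_{j-1}$, we find
that throughout the strip
$$ |F_J|\le C\sum_{j\le J}e^{\pi j(1/2-\alpha)}\le C\ell^{1/2-\alpha}. $$
The Taylor coefficients $a_0(k)$ of $F_J$ as a function of $q$ obey the same
bound, and $\sum_ka_0(k)p_u(k)=F_J/(1+u)$. Thus Proposition
\ref{prop:transfer} applies to $a=1+d+a_0$, with $M=C\ell^{1/2-\alpha}$ and
$\eta=C\ell^{-\alpha}$.
\end{proof}

\section{Confusable spectra}\label{sec:pairs}

For the lower bounds we need two distributions of mean occupancies which
produce nearly the same data, but different entropies.

\begin{definition}\label{def:conf}
Probability measures $\nu_0,\nu_1$ on the set of means, depending on $\ell$,
are \emph{confusable with gap}
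$\Delta=|\int g\,d(\nu_1-\nu_0)|$ if they are supported in $[0,L]$ for some
$L=\ell^{o(1)}\ge1$, and for some fixed $\delta\in(0,1/2)$ and all large $\ell$,
\begin{equation}\label{eq:conf}
\sum_k\left|\int p_u(k)\,d(\nu_1-\nu_0)(u)\right|\le\ell^{-1/2-\delta},
\qquad\Delta\ge\ell^{-1/2+\delta}.
\end{equation}
\end{definition}

We begin with a rapidly decaying dual form of the definition of $B$.

\begin{lemma}\label{lem:dual}
For each $\epsilon>0$ there is a signed measure $\Gamma$ on $\R$, of total
variation at most $1$, such that:
\begin{enumerate}
\item[(i)] $|\Gamma|(\{|x|>t\})\le C\exp(-ct^{2/3})$ for $t>0$;
\item[(ii)] $\int F\,d\Gamma=0$ for each entire $F$ of type at most $1$ which
has polynomial growth on $\R$;
\item[(iii)] $\int\Psi\,d\Gamma\ge B-\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Following Ingham \cite{ingham}, put $v(x)=\prod_{j\ge1}w(x/(6j^{3/2}))$, where
again $w(x)=(\sin x/x)^2$. This function is even, has type at most $1$, and
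satisfies $0\le v\le1=v(0)$. Each factor with $6ej^{3/2}\le|x|$ is at most
$e^{-2}$, so $v(x)\le C\exp(-c|x|^{2/3})$. Its Fourier transform is therefore
smooth with compact support. So $v$ is a Schwartz function, and $v\Psi$ is
regular.

Fix $\tau>0$. By the Hahn--Banach theorem in $C_0(\R)$, there is a measure
$\Gamma'$ of total variation at most $1$ which annihilates all functions in
$C_0(\R)$ of type at most $\tau+1$, and has
$\int v\Psi\,d\Gamma'\ge A_{\tau+1}(v\Psi)$. Let $\Gamma$ be the image of
$v\,d\Gamma'$ under $x\mapsto\tau x$. Then (i) and (ii) hold. By
(\ref{eq:scale}) and (ii),
$$ \int\Psi\,d\Gamma=\tau^2\int v\Psi\,d\Gamma'\ge\tau^2A_{\tau+1}(v\Psi). $$
By (\ref{eq:regular}), this gives (iii) for large $\tau$.
\end{proof}

\begin{proposition}\label{prop:pair}
In the setting of Theorem \ref{thm:main}, for each small $\epsilon>0$ there
are confusable measures with $\int u\,d\nu_i\to0$ and
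$$ \Delta\ge\frac{2(B-\epsilon)-o(1)}{(1+2\epsilon)^2N^2}. $$
\end{proposition}
\begin{proof}
Put $\sigma=(1+2\epsilon)N$, and let $\Gamma=\Gamma_1-\Gamma_0$ be the Jordan
decomposition. By (ii), the two parts have equal mass, which is at most $1/2$.
Complete $2\Gamma_i$ to a probability measure by adding an atom at $0$, and let
$\nu_i$ be its image under $x\mapsto u(x/\sigma)$.

By (\ref{eq:local}), and since $g\circ u$ grows at most linearly, there is a
constant $\gamma_0$ such that $|g(u(x))-\Psi(x)-\gamma_0x^2|\le C|x|^3$ on
$\R$. As $\int x^2\,d\Gamma=0$, Equation (\ref{eq:scale}) gives
\begin{equation}\label{eq:gap}
\int g\,d(\nu_1-\nu_0)=2\sigma^{-2}\int\Psi\,d\Gamma+O(\sigma^{-3}).
\end{equation}

Next, by (\ref{eq:N}) we can choose $\theta>0$ such that
$\sigma\theta\ge(1+\epsilon)(\frac12\log\ell+m\Phi(\theta))$. For any signs
$s_k$, Equation (\ref{eq:key}) shows that $f(z)=\sum_ks_kp_{u(z)}(k)$ is
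analytic and bounded by $e^{m\Phi(\theta)}$ in $|\im z|<\theta$. By (ii) and
Theorem \ref{thm:classical}(c),
$$ \left|\int f(x/\sigma)\,d\Gamma(x)\right|\le A_\sigma(f)
\le\frac8\pi e^{m\Phi(\theta)-\sigma\theta}
\le\frac8\pi\,\ell^{-(1+\epsilon)/2}. $$
Maximising over the signs proves (\ref{eq:conf}) with $\delta=\epsilon/4$. For
fermions, $\int u\,d\nu_i\to0$ by bounded convergence, and we are done.

For bosons we must also bound the support. Before taking the image, move to
$0$ all mass in $|x|>\sigma(\log\ell)^{3/4}$. Since
$\sigma\ge\pi^{-1}\log\ell$, by (i) this mass is at most
$C\exp(-c(\log\ell)^{7/6})$, so the first inequality in (\ref{eq:conf})
survives. The change in (\ref{eq:gap}) is at most
$C\int|x/\sigma|^3\,d|\Gamma|=O(\sigma^{-3})$. On the remaining range,
$u(x/\sigma)\le e^{|x|/\sigma}\le\ell^{o(1)}$, and
$$ |x|/\sigma\le|x|^{2/3}(\log\ell)^{1/4}\sigma^{-2/3}=o(1)\,|x|^{2/3}. $$
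So $\int u\,d\nu_i\to0$ by (i) and dominated convergence.
\end{proof}

\begin{proposition}\label{prop:pairband}
Consider bosons with $m=1$, and let $0<\lambda<r$. For each small
$\epsilon>0$ there are confusable measures supported in $[\lambda,\infty)$,
with $\int u\,d\nu_i\le(\lambda+r)/2$ and
$\Delta\ge\ell^{-(1+2\epsilon)\alpha(\lambda)-o(1)}$.
\end{proposition}
\begin{proof}
Put $\sigma=(1+2\epsilon)\pi^{-1}\log\ell$, and for a small constant
$\gamma>0$ let
$$ d\Gamma=\gamma e^{-x^2}\big(\cos\sigma x-e^{-\sigma^2/4}\big)\,dx. $$
This measure has total mass zero. Complete its Jordan parts to probability
measures by atoms at $0$, move to $0$ all mass in $|x|>(\log\ell)^{3/4}$, and
take images under the map $u_\lambda$ of (\ref{eq:coord2}). The resulting
$\nu_0,\nu_1$ have the required supports, and for small $\gamma$ the required
means. The mass moved and the term $e^{-\sigma^2/4}$ affect both quantities in
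(\ref{eq:conf}) by $O(\ell^{-2})$. Since $u_\lambda$ is even, it is therefore
enough to integrate against $\gamma e^{-x^2+i\sigma x}dx$.

For $u=u_\lambda(x+i\theta)$ with $|\theta|<\pi/2$,
$$ \sum_k|p_u(k)|=\frac1{|1+u|-|u|}=\frac{|1+u|+|u|}{{\rm Re}(1+2u)}
\le\frac2{\cos\theta}. $$
Moving the line of integration to height
$\theta=\frac\pi2(1+\epsilon)/(1+2\epsilon)$ gives
$$ \sum_k\left|\int p_{u_\lambda(x)}(k)\,e^{-x^2+i\sigma x}dx\right|
\le Ce^{-\sigma\theta}=C\ell^{-(1+\epsilon)/2}. $$

For the gap, write $\alpha=\alpha(\lambda)$ and fix
$\theta_1\in(\pi\alpha,\pi/2)$. The function $g\circ u_\lambda$ is analytic in
the strip except on the slits (\ref{eq:slit}), across which the term
$-u\log u$ jumps by $2\pi iu$, up to a fixed sign. Moving the line to height
$\theta_1$, with a detour around the upper slit, gives
$$ \left|\int g(u_\lambda(x))\,e^{-x^2+i\sigma x}dx\right|
=2\pi\int_{\pi\alpha}^{\theta_1}|u_\lambda(i\theta)|\,
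e^{\theta^2-\sigma\theta}\,d\theta+O(e^{-\sigma\theta_1}). $$
Here we used that $u_\lambda(i\theta)$ is negative for $\theta>\pi\alpha$. Its
zero at $\pi\alpha$ is simple, so the right-hand side is at least
$c\sigma^{-2}e^{-\pi\alpha\sigma}$. This is the stated gap, and
$(1+2\epsilon)\alpha<1/2$ for small $\epsilon$.
\end{proof}

\section{Lower bounds for the canonical ensemble}\label{sec:lower}

It remains to turn confusable measures into ensembles with exactly $n$
particles. We use Le Cam's method with two priors (see \cite[Section
2.7.4]{tsybakov}), in a form which keeps the constant.

\begin{lemma}\label{lem:lecam}
Suppose that under each of two hypotheses $i=0,1$ an ensemble is chosen at
random, and $m$ strings are drawn from it. Let $h_0,h_1$ be numbers with
$|h_1-h_0|=\Delta'$. Suppose that the two laws of the data are at total
variation distance $o(1)$, and that under hypothesis $i$ we have
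$h=h_i+o(\Delta')$ with probability $1-o(1)$. Then every estimator has mean
error at least $(1/2-o(1))\Delta'$ for one of the ensembles used.
\end{lemma}
\begin{proof}
Let $V_i=\min(|\widehat h-h_i|,\Delta')$. Then $V_0+V_1\ge\Delta'$ and
$\ep_i|\widehat h-h|\ge\ep_iV_i-o(\Delta')$. Also
$\ep_1V_1=\ep_0V_1+o(\Delta')$. So the two mean errors sum to at least
$(1-o(1))\Delta'$.
\end{proof}

For bosons, a condensate absorbs the constraint. We use the standard
description of the excited modes as independent variables conditioned on an
inequality, as in Chatterjee and Diaconis \cite{cd}.

\begin{proposition}\label{prop:bose}
For bosons, let $\nu_0,\nu_1$ be confusable with gap $\Delta$, and suppose
that $\limsup\int u\,d\nu_i<r$. Then $R^+(\ell,m)\ge(1/2-o(1))\Delta$. If
$m=1$ and the measures are supported in $[\lambda',\infty)$ for a fixed
$\lambda'>\lambda$, then the same bound holds for $R_\lambda(\ell)$.
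\end{proposition}
\begin{proof}
For the first claim, set $\lambda'=0$. We begin by converting (\ref{eq:conf})
into a bound on Hellinger distance. Let $k_*=m\lceil3(1+L)\log\ell\rceil$,
which is $\ell^{o(1)}$. A geometric variable with mean at most $L$ exceeds $t$
with probability at most $e^{-t/(1+L)}$. Hence
$\sum_{k>k_*}p_u(k)\le\ell^{-2}$ for $u\le L$.

Let $\nu_*$ be the average of the point masses at $\max(k/m,\lambda')$, for
$0\le k\le k_*$. Put
$$ \widetilde\nu_i=(1-k_*^{-2})\nu_i+k_*^{-2}\nu_*,\qquad
Q_i(k)=\int p_u(k)\,d\widetilde\nu_i(u). $$
This changes the means by $o(1)$, and the gap by a factor $1-o(1)$. For
$k\le k_*$ we have $Q_0(k)\ge ck_*^{-4}$. This follows from Lemma
\ref{lem:mean} if $k/m\ge\lambda'$; otherwise $m=1$ and
$p_{\lambda'}(k)\ge c$. Since $\nu_*$ cancels in $Q_1-Q_0$,
\begin{align}
\sum_k\Big(\sqrt{Q_1(k)}-\sqrt{Q_0(k)}\Big)^2
&\le\sum_{k\le k_*}\frac{(Q_1(k)-Q_0(k))^2}{Q_0(k)}
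+\sum_{k>k_*}|Q_1(k)-Q_0(k)|\nonumber\\
&\le Ck_*^4\ell^{-1-2\delta}+2\ell^{-2}=o(1/\ell).\label{eq:hell}
\end{align}

Under hypothesis $i$, draw $u_1,\ldots,u_{\ell-1}$ independently from
$\widetilde\nu_i$. These are all at most $\ell^{o(1)}$. By Chebyshev's
inequality, there is a fixed $r'<r$ such that, with probability $1-o(1)$,
\begin{equation}\label{eq:good}
\sum_{j\ge1}u_j\le r'\ell,\qquad
\Big|\frac1\ell\sum_{j\ge1}g(u_j)-\int g\,d\widetilde\nu_i\Big|
\le\ell^{-1/2+\delta/2}.
\end{equation}
Condition on this event, and take the canonical ensemble with weights $q_0=1$
and $q_j=u_j/(1+u_j)$ for $j\ge1$.

In this ensemble, modes $1,\ldots,\ell-1$ are independent geometric variables
conditioned to have sum at most $n$, and mode $0$ holds the remaining
particles. By (\ref{eq:good}) and Chebyshev's inequality, the unconditioned sum
exceeds $n$ with probability at most $\ell^{-1+o(1)}=o(1/m)$. So removing both
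conditionings changes the law of the data in modes $j\ge1$ by $o(1)$ in total
variation. After their removal the modes are IID, each $T_j$ has law $Q_i$,
and the law of the data given the $T_j$ does not depend on $i$. By
(\ref{eq:hell}), the two laws of the data are at distance $o(1)$.

To find the entropy, let $\vc u'$ be the matched profile, which has weights
$\zeta q_j$ for some $\zeta<1$. Then $u_j'\le u_j$ for $j\ge1$, so
$\zeta/(1-\zeta)=u_0'\ge n-r'\ell$ and $1-\zeta=O(1/\ell)$. Hence, for $j\ge1$,
$$ u_j\ge u'_j=\frac{\zeta u_j}{1+(1-\zeta)u_j}
\ge u_j\big(1-\ell^{-1+o(1)}\big). $$
Now $0\le u\,g'(u)\le1$ and $g(u_0')=O(\log\ell)$. So Lemma \ref{lem:entropy}
and (\ref{eq:good}) give $h=\int g\,d\widetilde\nu_i+o(\Delta)$. If
$\lambda'>\lambda$, we also have $u_j'\ge\lambda$ for all $j$. Both claims now
follow from Lemma \ref{lem:lecam}.
\end{proof}

Fermions have no condensate. Instead we condition the profile and the data
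jointly, using estimates strong enough to survive the conditioning.

\begin{proposition}\label{prop:fermi}
For fermions, let $\nu_0,\nu_1$ be confusable with gap $\Delta$, and suppose
that $\int u\,d\nu_i\to0$. Then $R^-(\ell,m)\ge(1/2-o(1))\Delta$.
\end{proposition}
\begin{proof}
Let $\nu_i'$ be the image of $\nu_i$ under $u\mapsto1-u$, and let $\nu_*$ be
uniform on $[0,1]$. With $\eta=1/\log\ell$, put
$$ \widetilde\nu_i=(1-\eta)\big((1-r)\nu_i+r\nu_i'\big)+\eta\nu_*,\qquad
Q_i(k)=\int p_u(k)\,d\widetilde\nu_i(u). $$
By symmetry, the gap becomes $(1-\eta)\Delta$, and
$\sum_k|Q_1(k)-Q_0(k)|\le\ell^{-1/2-\delta}$. The means
$r_i=\int u\,d\widetilde\nu_i=\sum_k(k/m)Q_i(k)$ tend to $r$, and differ by at
most $\ell^{-1/2-\delta}$. Since $Q_i(k)\ge\eta/(m+1)$,
$$ \zeta:=\max_{0\le k\le m}\left|\log\frac{Q_1(k)}{Q_0(k)}\right|
\le\ell^{-1/2-\delta+o(1)}. $$

Fix $\gamma\in(0,1)$ and let $\ell'=\lfloor(1-\gamma)\ell\rfloor$. For
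$j<\ell'$, draw the $u_j$ independently from $\widetilde\nu_i$. Give all the
other modes a common mean $U$, independent of these and uniform on $(0,1)$.
Let $\pr_i$ be the joint law of this profile and $m$ grand canonical strings
drawn from it. Hypothesis $i$ is $\pr_i(\,\cdot\mid\EE)$. Under it, given the
profile, the strings are independent with law $\PP_{\vc u,n}$, as required.

First we bound $\pr_i(\EE)$. With probability at least $1/2$, the value of $U$
that would make the profile matched lies in $(r/2,(1+r)/2)$. Changing $U$ by at
most $\ell^{-3}$ changes $\PP_{\vc u}(S=n)$ by at most $\ell^{-2}$. So by Lemma
\ref{lem:mean}, $\PP_{\vc u}(S=n)\ge\ell^{-2}$ whenever $U$ is within
$\ell^{-3}$ of that value. Therefore
\begin{equation}\label{eq:probE}
\pr_i(\EE)\ge\ell^{-3-2m}=\exp(-\ell^{o(1)}).
\end{equation}

The log-likelihood ratio of the data between $\pr_1$ and $\pr_0$ is
$W=\sum_{j<\ell'}\log(Q_1(T_j)/Q_0(T_j))$. Under either law its terms are IID,
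are bounded by $\zeta$, and have mean $O(\zeta^2)$. Let $S^1$ be the number of
particles in the first string. By Hoeffding's inequality (conditionally on $U$
in the last case), each of the following fails with $\pr_i$-probability at
most $\exp(-\ell^{\delta-o(1)})$:
\begin{gather}
|W|\le\ell^{-\delta/2},\label{eq:f1}\\
\Big|\sum_{j<\ell'}g(u_j)-\ell'\int g\,d\widetilde\nu_i\Big|
\le\ell^{1/2+\delta/2},\label{eq:f2}\\
\big|S^1-\ell'r_i-(\ell-\ell')U\big|\le\ell^{1/2+\delta/2}.\label{eq:f3}
\end{gather}
Further, with $D$ as in Lemma \ref{lem:entropy},
$\pr_i(\EE\cap\{D>\ell^\delta\})\le\exp(-\ell^\delta)$. By (\ref{eq:probE}),
the bounds (\ref{eq:f1})--(\ref{eq:f3}) and $D\le\ell^\delta$ all hold with
probability $1-o(1)$ given $\EE$.

The likelihood ratio of the conditioned data is $e^W\pr_0(\EE)/\pr_1(\EE)$.
Since (\ref{eq:f1}) has probability $1-o(1)$ under both hypotheses, we have
$\pr_0(\EE)/\pr_1(\EE)\to1$, and the two laws of the data are at distance
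$o(1)$.

On $\EE$ we have $S^1=n$, so (\ref{eq:f3}) gives
$U=u_*+O(\ell^{-1/2+\delta/2})$ under both hypotheses, where
$u_*=(n-\ell'r_0)/(\ell-\ell')\to r$. The function $g$ is Lipschitz near $r$.
So Lemma \ref{lem:entropy} and (\ref{eq:f2}) give $h=h_i+o(\Delta)$, where
$$ h_i=\frac{\ell'}{\ell}\int g\,d\widetilde\nu_i
+\frac{\ell-\ell'}{\ell}\,g(u_*),\qquad
|h_1-h_0|=(1-\gamma+o(1))\Delta. $$
Apply Lemma \ref{lem:lecam}, and let $\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
The bound on $R^\pm(\ell,m)$ follows from Propositions \ref{prop:pair},
\ref{prop:bose} and \ref{prop:fermi}, on letting $\epsilon\to0$. For
$R_\lambda(\ell)$, apply Proposition \ref{prop:pairband} with some
$\lambda'\in(\lambda,r)$ in place of $\lambda$, and then Proposition
\ref{prop:bose}. Let $\epsilon\to0$ and $\lambda'\to\lambda$.

Finally, consider fermions with $m=1$, and put
$h_*=\ell^{-1}\log\binom\ell n$. Every ensemble has $0\le h\le h_*$, so the
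constant $h_*/2$ has error at most $h_*/2$. Conversely, suppose that
$\widehat h$ has mean error at most $R$ for every ensemble. For a $0,1$-string
$\vc k$ with $n$ ones, the profile $\vc u=\vc k$ has $h=0$ and always produces
$\vc k$. Hence $|\widehat h(\vc k)|\le R$ for every such $\vc k$. The constant
profile has $h=h_*$, so its error is at least $h_*-R$. Thus $R\ge h_*/2$.
\end{proof}

\end{document}
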